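\documentclass[11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ff}{\mathbb{F}}
\newcommand{\nn}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde x}
\newcommand{\tq}{\tilde q}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sine Statistics for Sample Covariance Matrices]
{Sine Statistics at Most Energies \\[+5pt]
for Sample Covariance Matrices \\[+5pt]
with Weakly Concentrated Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

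\begin{abstract}
We study real and complex $n\times m$ data matrices with i.i.d.\ rows,
where $m/n\to\gamma\in(0,1]$. We assume only that the real quadratic forms
in a row obey the same weak law of large numbers as for a standard Gaussian
vector. In the real case, this is the usual hypothesis of the
Mar\v{c}enko--Pastur theorem. No moments, no rate of concentration and
no independence within a row are required.
We prove that at all bulk energies outside a set of vanishing Lebesgue measure,
the eigenvalues of the sample covariance matrix converge in distribution
to the sine process, and the normalized characteristic polynomial converges
in distribution to a universal random entire function.
The exceptional set cannot be dispensed with.
For standardized i.i.d.\ entries whose law may depend on $n$, the conclusion
is equivalent to Lindeberg's condition. In particular, it holds for sparse
matrices whose mean degree tends to infinity arbitrarily slowly.
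\end{abstract}

\maketitle

\section{Introduction}

The global distribution of the eigenvalues of a sample covariance matrix is known
to be universal under essentially minimal conditions, whereas results
on local statistics have needed much more. Evidence that this gap
is artificial comes from characteristic polynomials.
\textsc{K\"osters} \cite{Ko} obtained the sine kernel, and its real analogue,
from the second-order correlation function of the characteristic polynomial
for i.i.d.\ entries with only four moments
(see \textsc{Shcherbina} \cite{Sh} for higher orders). He took this as support
for the expectation that local universality needs only very weak assumptions.

We confirm this expectation for the eigenvalues themselves, at most energies
in the bulk: the standard hypothesis for the global law suffices.
Throughout the paper, $n\to\infty$, $m=m_n\le n$ and $m/n\to\gamma\in(0,1]$.
Let $x$ be a random vector in $\ff^m$, whose law may depend on $n$,
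and let $X$ be the $n\times m$ matrix with rows $x_1^*,\dots,x_n^*$,
where the $x_i$ are independent copies of $x$. Put
$$
Z:=X^*X=\sum_{i=1}^n x_ix_i^* \,,
$$
and let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $Z$.
Our hypothesis, called \emph{Condition} (Q), takes the following form in the two settings.

\medskip
\textbf{Real Sample Covariance Matrices.}
Here $\ff=\rr$ and $\beta:=1$. For every sequence of deterministic
matrices $A\in\cc^{m\times m}$ with operator norm $\|A\|\le1$, we require that
\begin{equation}\label{Q}
\tfrac1n\,(x^*Ax-\tr A)\longrightarrow0\qquad\text{in probability.}
\end{equation}

\textbf{Complex Sample Covariance Matrices.}
Here $\ff=\cc$ and $\beta:=2$. For the same sequences, we require \eqref{Q} and also
$\frac1n x^TAx\to0$ in probability. Equivalently, $\sqrt2\,x$, regarded as a vector
in $\rr^{2m}$, satisfies the real condition.
(The second requirement excludes real vectors in disguise.)

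\medskip
Condition (Q) goes back to \textsc{Bai} and \textsc{Zhou} \cite{BZ} and
\textsc{Pajor} and \textsc{Pastur} \cite{PP}, and in the present form
to \textsc{Yaskov} \cite{Y1,Y2}. It implies that the empirical spectral distribution
of $Z/n$ converges in probability to the Mar\v{c}enko--Pastur law, with density
$$
g(\xi):=\frac{\sqrt{(\xi-\xi_*)(\xi^*-\xi)}}{2\pi\gamma\,\xi}\,,\qquad
\xi_*:=(1-\sqrt\gamma)^2<\xi<\xi^*:=(1+\sqrt\gamma)^2\,.
$$

For independent entries, bulk universality was proved by
\textsc{Ben Arous} and \textsc{P\'ech\'e} \cite{BP}, \textsc{Tao} and \textsc{Vu} \cite{TV},
\textsc{Erd\H{o}s}, \textsc{Schlein}, \textsc{Yau} and \textsc{Yin} \cite{ESYY},
and \textsc{Pillai} and \textsc{Yin} \cite{PY}, under assumptions on high moments or tails.
In the Wigner setting, \textsc{Aggarwal} \cite{Ag} needs only $2+\eps$ moments,
and \textsc{Huang}, \textsc{Landon} and \textsc{Yau} \cite{HLY} treat sparse matrices
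of degree $n^\eps$.
For dependent coordinates, \textsc{Fan}, \textsc{Ma}, \textsc{Paquette} and \textsc{Wang} \cite{FMPW}
and \textsc{Ma} and \textsc{Misiakiewicz} \cite{MM} obtained optimal local laws
when quadratic forms concentrate at the optimal rate with overwhelming probability.
\textsc{Chen} and \textsc{Lyu} \cite{CL} derived edge universality from
a quantitative concentration bound.
Recently, \textsc{Bourgade} and \textsc{Huang} \cite{BH} showed that the sine process
is characterized by its loop equations, and we will use their theorem.
Bulk universality is now also known for random regular graphs of fixed degree
(see \textsc{OpenAI} \cite{OA}, and also \textsc{He}, \textsc{Huang} and \textsc{Wang} \cite{HHW}).
Applications of the loop equations to Erd\H{o}s--R\'enyi graphs are listed in \cite{BH}.

Under Condition (Q) alone, local laws of the usual kind are false.
The norm of $Z/n$ may diverge, and the bulk may contain eigenvalues of unbounded
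multiplicity with localized eigenvectors. Moreover, since \eqref{Q} comes without a rate,
errors cannot be summed over the $\log n$ scales between the global and the local one.

For $\xi\in(\xi_*,\xi^*)$, $\mu\in\cc$ and $\hat\mu:=\mu/(\gamma g(\xi))$, let
$$
\Pi_{n,\xi}:=\sum_{j=1}^m\delta_{\gamma g(\xi)(\lambda_j-n\xi)}\,,\qquad
\zeta_{n,\xi}(\mu):=\exp\Big(\frac{1-\gamma-\xi}{2\xi}\,\hat\mu\Big)\,
\frac{\det(Z-n\xi-\hat\mu)}{\det(Z-n\xi)}\,.
$$
The function $\zeta_{n,\xi}$ is almost surely defined for all but countably many $\xi$.
Its exponential factor corresponds to the normalization in \cite{Ko}.
We write $\Sine_\beta$ for the bulk limit of the GOE ($\beta=1$) or the GUE ($\beta=2$),
with intensity one. Point configurations carry the vague topology, and holomorphic functions
the topology of locally uniform convergence. We prove three theorems.

\begin{theorem}\label{main}
Assume Condition \textup{(Q)}. There are deterministic sets
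$\mathcal E_n\subset(\xi_*,\xi^*)$, with Lebesgue measure tending to zero,
such that for every sequence $\xi_n\in(\xi_*,\xi^*)\setminus\mathcal E_n$,
\begin{equation}\label{sine}
\Pi_{n,\xi_n}\longrightarrow\Sine_\beta\qquad\text{in distribution.}
\end{equation}
Moreover, $\zeta_{n,\xi_n}$ converges in distribution to a random entire function
whose law depends only on $\beta$ and whose zeros form the process $\Sine_\beta$.
\end{theorem}

When sets $\mathcal E_n$ with the property \eqref{sine} exist, we say that
$x$ \emph{has sine statistics at most energies}.
For limiting functions of this type, see \cite{CNN}.

\begin{theorem}\label{local}
Assume Condition \textup{(Q)}, and let $\Lambda\subset(\xi_*,\xi^*)$ be a compact interval.

\textup{(a)} If $\eta_n\to0$ and $n\eta_n\to\infty$, then
$$
\int_\Lambda\ee\bigg(\Big|\frac1m\sum_{j=1}^m\frac1{\lambda_j/n-\xi-i\eta_n}
-\int\frac{g(t)\,dt}{t-\xi-i\eta_n}\Big|\wedge1\bigg)\,d\xi\longrightarrow0\,.
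$$

\textup{(b)} Let $u_1,\dots,u_m$ be orthonormal eigenvectors, chosen as measurable functions of $Z$,
and let $\psi_j:=Xu_j/\sqrt{\lambda_j}$ be the left singular vectors. Then
$$
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \frac1n\,\ee\sum_{j:\,\lambda_j/n\in\Lambda}\
\max_{|J|\le\delta n}\ \sum_{i\in J}|\psi_j(i)|^2=0\,.
$$
\end{theorem}

\begin{theorem}\label{converse}
\textup{(a)} Suppose that the $\beta m$ real coordinates of $x$ are i.i.d.\ with a law $Q_n$
of mean $0$ and variance $1/\beta$. Then $x$ has sine statistics at most energies if and only if
\begin{equation}\label{lindeberg}
\int_{|t|>\eps\sqrt n}t^2\,Q_n(dt)\longrightarrow0\qquad\text{for every }\eps>0\,.
\end{equation}

\textup{(b)} Suppose that $\ff=\rr$ and $\ee xx^T=\Id$. Then Condition \textup{(Q)} holds
if and only if $Px$ has sine statistics at most energies for every sequence of
$m'\times m$ matrices $P$ with orthonormal rows such that $m'/n$ has a positive limit.
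\end{theorem}

Condition \eqref{lindeberg} holds for every fixed law of finite variance.
It also holds for standardized Bernoulli$(p)$ entries with $p\le\frac12$, as soon as $np\to\infty$.
Condition (Q) is not affected by adding a vector of length $o(\sqrt n)$ to $x$.
Hence Theorem \ref{main} also applies to uncentered $0$--$1$ matrices, multiplied by $p^{-1/2}$,
when $p\to0$ and $np\to\infty$.

The sets $\mathcal E_n$ are needed. Fix $\xi$ in the bulk and let $k:=\lfloor\sqrt n\rfloor$.
With probability $k/n$, let $x$ be $\sqrt{n\xi}$ times one of the first $k$ coordinate vectors,
chosen uniformly. Otherwise let $x$ be standard Gaussian on the remaining coordinates.
Then (Q) holds, but $n\xi$ is an eigenvalue of multiplicity about $k/e$.
We also stress that our results concern convergence in distribution, without a rate.
We make no claim about moments of $\Pi_{n,\xi}$, or about the edges of the spectrum.

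The proof has three parts. First, the projection of a new row onto an approximate
bulk eigenvector is nearly Gaussian, although part of the variance may be lost.
This is an analogue of a theorem of \textsc{Backhausz} and \textsc{Szegedy} \cite{BSz}
on regular graphs, with a different proof, and it comes with an inequality for the rows of the sample.
Second, this inequality and the mean value property give the local law, and show that
for most eigenvectors no variance is lost. Playing an inequality against harmonicity
in this way is an idea of \textsc{Aizenman}, \textsc{Sims} and \textsc{Warzel} \cite{ASW}
for operators on trees. Third, we replace a single row by a Gaussian one and integrate by parts.
As in \cite{HHW}, the loop equations are derived for subsequential limits.

The second and third parts are carried out in Section~2. Section~3 supplies the first part.

\section{The Proofs of Theorems \ref{main}, \ref{local} and \ref{converse}}

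Condition (Q) is in force except in the proof of Theorem \ref{converse}.
We write $\|\cdot\|_1$ for the trace norm, $o_P(1)$ for a term tending to zero in probability,
and $\nn$ for a standard Gaussian variable in $\ff$, with $\ee|\nn|^2=1$.
The letter $\Lambda$ always denotes a compact interval in $(\xi_*,\xi^*)$.
Since the sequence $A$ in \eqref{Q} is arbitrary, there are $\eps_n\to0$ with
\begin{equation}\label{Qunif}
\pp\big(|x^*Ax-\tr A|>\eps_n\,n\,\|A\|\big)\le\eps_n\qquad\text{for all }A\,.
\end{equation}

We call $x$ \emph{isotropic} if $\sqrt\beta\,x\in\rr^{\beta m}$ has the identity
as its second moment matrix. This implies $\ee xx^*=\Id$.
Every $x$ satisfying (Q) is close to an isotropic vector $\tx$. Indeed, put
$x':=x\one_{\{|x|^2\le2m\}}$, and let $\Sigma$ be the real second moment matrix of $\sqrt\beta\,x'$.
By (Q) and bounded convergence, $\|\Sigma-\Id\|_1=o(n)$.
In real coordinates, let $\tx$ be the sum of $\Sigma^{-1/2}x'$ (the inverse being taken on the range)
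and an independent centered Gaussian vector with covariance $1/\beta$ on $\ker\Sigma$.
Then $\tx$ is isotropic, and
\begin{equation}\label{proxy}
\pp(x\ne x')\to0\,,\qquad \beta\,\ee|\tx-x'|^2=\tr(\Id-\Sigma^{1/2})^2=o(n)\,.
\end{equation}
In particular, $\tx$ satisfies (Q). From now on, the \emph{sample} consists of
independent copies $(x_i,\tx_i)$ of $(x,\tx)$. The symbols $\ee_x$ and $\ee_{\tx}$ denote
integration over a further independent copy, with everything else frozen.

Let $W_J:=\frac1n\sum_{i\in J}x_ix_i^*$, $W:=Z/n$ and $W^-:=W-x_nx_n^*/n$. For $z\notin\rr$, put
\begin{gather*}
S(z):=\tfrac1n\tr(W-z)^{-1},\qquad S^-(z):=\tfrac1n\tr(W^--z)^{-1},\qquad
T(z):=\tfrac1nx_n^*(W-z)^{-1}x_n\,,\\
q(z):=\tfrac1nx_n^*(W^--z)^{-1}x_n\,,\qquad \tq(z):=\tfrac1n\tx_n^*(W^--z)^{-1}\tx_n\,.
\end{gather*}
These are Nevanlinna functions, that is, holomorphic maps from the upper half-plane $\cc_+$
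into its closure, extended by reflection. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
T=\frac q{1+q}\,,\quad S=S^--\frac{q'}{n(1+q)}\,,\quad
\|(W-z)^{-1}-(W^--z)^{-1}\|_1\le\frac1{|\im z|}\,.
\end{equation}

We use the Mar\v{c}enko--Pastur theorem in the following form \cite{Y1}.
For $z\in\cc_+$ and $0\le t\le1$, the quantity $s_n:=\frac1n\tr(W_{\{i\le tn\}}-z)^{-1}$
converges in probability to the unique solution $s\in\cc_+$ of
\begin{equation}\label{MP}
z=-\frac\gamma s+\frac t{1+s}\,.
\end{equation}
(In both settings, this follows from $\frac mn+zs_n=\frac1n\sum_{i\le tn}q_i/(1+q_i)$,
where the leave-one-out forms satisfy $q_i=s_n+o_P(1)$ and $|1+q_i|^{-1}\le|z|/\im z$.)
Let $\sigma(z)$ be the solution for $t=1$. It extends continuously to $\xi\in(\xi_*,\xi^*)$,
where $\sigma=\sigma(\xi)$ satisfies
\begin{equation}\label{sigma}
\begin{gathered}
\xi(s-\sigma)(s-\bar\sigma)=\xi s^2+(\xi+\gamma-1)s+\gamma\quad\text{for all }s\,,\\
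\sigma=\frac{1-\gamma-\xi}{2\xi}+i\pi\gamma g(\xi)\,,\qquad
\frac1{|1+\sigma|^2}=\xi\,,\qquad \frac\sigma{1+\sigma}=\gamma+\xi\sigma\,.
\end{gathered}
\end{equation}

The proofs rest on two propositions. The first is proved in Section~3.
We write $d_0(Y,Y')$ for the infimum of $\ee(|Y-Y'|\wedge1)$ over all couplings.

\begin{proposition}\label{key}
There is a positive sequence $\eta_n^*\to0$ with the following property.
Let $\lambda\in\Lambda$ and $u\in\ff^m$ be random. Suppose that $|u|$ is tight, that
$$
|(W-\lambda)u|=o_P(1)\quad\text{or}\quad|(W^--\lambda)u|=o_P(1)\,,
$$
and that $\ee(uu^*\mid\textup{sample})\le(n\eta_n^*)^{-1}\Id$ for large $n$.
Then there is a random $\theta\in[0,|u|^2]$ such that, for every $M>0$,
\begin{equation}\label{keyF}
d_0(\tx^*u,\sqrt\theta\,\nn)=o_P(1)\,,\qquad
\frac1n\sum_{i=1}^n\big(|x_i^*u|^2\wedge M\big)\le\lambda\theta+o_P(1)\,.
\end{equation}
In the first relation, $u$ and $\theta$ are frozen.
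\end{proposition}

The second is Theorem 1.5 in \textsc{Bourgade} and \textsc{Huang} \cite{BH}, for $\beta\in\{1,2\}$.
We use the divided difference $s[w,w,z]:=\partial_w\frac{s(w)-s(z)}{w-z}$.

\begin{proposition}\label{loop}
Let $s$ be a random Nevanlinna function whose representing measure is a point configuration,
and suppose that all moments of $|s(w)|$ are finite for $w\notin\rr$.
Suppose that for all $k\ge0$ and $z,w_1,\dots,w_k\notin\rr$,
$$
\ee\Big[\Big(s(z)^2+1+\big(\tfrac2\beta-1\big)s'(z)\Big)\prod_{l=1}^ks(w_l)
+\tfrac2\beta\sum_{l=1}^ks[w_l,w_l,z]\prod_{j\ne l}s(w_j)\Big]=0\,.
$$
Then the configuration, multiplied by $1/\pi$, has the law of $\Sine_\beta$.
\end{proposition}

We first bring the global law down to the local scale.

\begin{proposition}\label{LL}
Let $\eta_n\to0$ and $K:=n\eta_n\to\infty$. For $f\in\{S,S^-,q,\tq\}$,
$$
\int_\Lambda\ee\big(|f(\xi+i\eta_n)-\sigma(\xi)|\wedge1\big)\,d\xi\longrightarrow0\,.
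$$
\end{proposition}

\begin{proof}
By \eqref{Qunif}, \eqref{proxy} and \eqref{MP}, we may choose
$y_n\ge\max(\eta_n^*,2\eta_n)$ tending to zero so slowly that
$f(\xi+iy_n)=\sigma(\xi)+o_P(1)$ for all four functions and all $\xi$ in the bulk, and that
\begin{equation}\label{slow}
|x_n-\tx_n|\,|x_n+\tx_n|/(ny_n)=o_P(1)\,.
\end{equation}
Fix $\xi$ in the bulk, and write $\sigma=\sigma(\xi)$. Run an independent planar Brownian motion
from $z_0:=\xi+iy_n$. Let $z_*$ be the point where it first meets the line $\im z=\eta_n$,
and let $\ee_B$ denote integration over the motion. It suffices to show that
\begin{equation}\label{goal}
f(z_*)=\sigma+o_P(1)\,.
\end{equation}
Indeed, $\re z_*-\xi$ has a Cauchy law whose scale tends to zero and does not depend on $\xi$.
The proposition then follows by integrating over $\xi$ in a neighborhood of $\Lambda$.

\smallskip
\emph{Step 1: A stopping time which is insensitive to one row.}
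Let $z_{k+1}$ be the point where the motion, continued from $z_k$, leaves the disc
of radius $\frac12\im z_k$ around $z_k$. Let $\nu$ be the first $k$ with $\im z_k\le\eta_n$.
It is almost surely finite. Until then the motion stays in $\{\im z\ge\eta_n/2\}$,
where all functions considered below are bounded for a given sample.
Since $\ee(1/\im z_{k+1}\mid z_k)=(2/\sqrt3)/\im z_k$, optional stopping gives
\begin{equation}\label{green}
\ee\sum_{k\le\nu}\frac1{n\im z_k}\le\frac CK\,.
\end{equation}
For a Nevanlinna function $\varphi$ and $0<p<1$, the harmonic function $\re(-i\varphi)^p$
dominates $\cos(p\pi/2)|\varphi|^p$. Thus, for every stopping time $\tau\le\nu$,
\begin{equation}\label{kolm}
\ee_B|\varphi(z_\tau)|^p\le|\varphi(z_0)|^p/\cos(p\pi/2)\,.
\end{equation}
Now $q-\tq$ is the difference of the Stieltjes transforms of two positive measures,
each of mass at most $|x_n-\tx_n||x_n+\tx_n|/n$. By \eqref{slow} and \eqref{kolm},
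\begin{equation}\label{qq}
q(z_\tau)-\tq(z_\tau)=o_P(1)\,,
\end{equation}
even if the stopping rule depends on the sample.

Put $c_0:=1\wedge\im\sigma$, let $U$ be independent and uniform on $[c_0/8,c_0/4]$, and define
$$
D(z):=\ee_{\tx}\Big(\big|\tfrac1n\tx^*(W-z)^{-1}\tx-\sigma\big|\wedge1\Big)\,,\qquad
\tau:=\nu\wedge\inf\{k:D(z_k)\ge U\}\,.
$$
Define $D^-$ and $\tau^-$ in the same way from $W^-$.
By isotropy and \eqref{SM}, $|D-D^-|\le1/(n\im z)$.
If $\tau\ne\tau^-$, then $U$ lies between $D(z_k)$ and $D^-(z_k)$ for some $k\le\nu$.
Hence \eqref{green} yields
\begin{equation}\label{stable}
\pp(\tau\ne\tau^-)\to0\,.
\end{equation}
Also, $\pp(\tau=0)\to0$, because $D(z_0)=o_P(1)$.

\smallskip
\emph{Step 2: An inequality at the stopping point.}
Let $\rho:=\frac1n\im(W-z_\tau)^{-1}$, so that $0\le\rho\le2/K$.
Put $u:=\rho^{1/2}\omega$, where $\omega$ is an independent standard Gaussian vector in $\ff^m$.
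By optional stopping,
$$
\ee(uu^*\mid\text{sample})=\tfrac1n\im(W-z_0)^{-1}\le(ny_n)^{-1}\Id\,.
$$
The trace of the middle term is $\im S(z_0)$, so $|u|$ is tight.
The same formula gives $\ee|(W-\xi)u|^2\le y_n$.
Thus Proposition \ref{key} applies with $\lambda=\xi$.

For real $t$, the function $\omega\mapsto\ee_{\tx}\cos(t\re\tx^*u)$ has Lipschitz constant
at most $|t|\sqrt{2/K}$. By the Gaussian Poincar\'e inequality, it differs by $o_P(1)$ from its mean
over $\omega$, which is $\ee_{\tx}\exp(-t^2\tx^*\rho\tx/(2\beta))$.
By \eqref{keyF}, it also equals $\exp(-t^2\theta/(2\beta))+o_P(1)$.
Taking $t^2=2\beta$ and $t^2=4\beta$, we get
$\ee_{\tx}(e^{-\tx^*\rho\tx}-e^{-\theta})^2=o_P(1)$. As $\theta$ is tight,
\begin{equation}\label{conc}
\tx^*\rho\,\tx=\theta+o_P(1)\,.
\end{equation}
If $\tau\ge1$, then $D(z_{\tau-1})<c_0/4$. Markov's and Harnack's inequalities then show that
$\tx^*\rho\tx\ge c_0/6$ with $\tx$-probability greater than $\frac12$.
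Let $\theta_1$ be the maximum of $c_0/6$ and the smallest median of $\tx^*\rho\tx$, with $\rho$ frozen.
Then $\theta_1=\theta+o_P(1)$, and $\theta_1$ is a function of $\rho$.

Next, let $\rho^-:=\frac1n\im(W^--z_{\tau^-})^{-1}$.
By \eqref{SM} and \eqref{stable}, $\|\rho-\rho^-\|_1=o_P(1)$.
So by \eqref{conc}, $\tx^*\rho^-\tx$ is within $o_P(1)$ of its smallest median,
which is a function of $\rho^-$ and equals $\theta_1+o_P(1)$.
Since $\rho^-$ is independent of $\tx_n$, we may substitute $\tx_n$ for $\tx$.
Together with \eqref{qq} and \eqref{stable}, this gives $\im q(z_\tau)=\theta_1+o_P(1)$.

Divide the second relation in \eqref{keyF} by $\theta_1$. Its left side is then bounded,
so we may take expectations. The pair $(u,\theta_1)$ depends on the sample only through $W$,
so the terms of the sum have equal expectations. With $r:=(1+q)^{-1/2}$, we have
$x_n^*\rho x_n=\im T(z_\tau)=|r(z_\tau)|^4\im q(z_\tau)$. Hence, with $\nn$ independent of the rest,
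$$
\limsup_{n\to\infty}\ \ee\Big[\theta_1^{-1}\Big(|r(z_\tau)|^4\,\im q(z_\tau)\,|\nn|^2\wedge M\Big)\Big]\le\xi\,.
$$
By \eqref{kolm} for $\varphi=-1/(1+q)$, the variables $r(z_\tau)$ are tight.
Pass to a subsequence along which $(r(z_\tau),\theta_1)$ converges in distribution,
and let $r_\infty$ be the limit of the first component. Letting $M\to\infty$ and using \eqref{sigma}, we obtain
\begin{equation}\label{ineq}
\ee|r_\infty|^4\le\xi=|1+\sigma|^{-2}\,.
\end{equation}

\smallskip
\emph{Step 3: The mean value property.}
We have $\ee_B\,r(z_\tau)=r(z_0)=(1+\sigma)^{-1/2}+o_P(1)$.
On the event $|r(z_0)|\le2|1+\sigma|^{-1/2}$, the variables $r(z_\tau)$ are bounded in $L^{3/2}$,
by \eqref{kolm} with $p=\frac34$. Therefore $\ee r_\infty=(1+\sigma)^{-1/2}$.
Now \eqref{ineq} implies $\ee|r_\infty|^2\le|\ee r_\infty|^2$, so $r_\infty$ is constant.
We conclude that $q(z_\tau)=\sigma+o_P(1)$.

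By \eqref{qq} and \eqref{stable}, also $\tq(z_{\tau^-})=\sigma+o_P(1)$.
This says that $\ee D^-(z_{\tau^-})\to0$. Since $U\ge c_0/8$,
we have $\tau=\tau^-=\nu$ with probability tending to one.
Thus $f(z_\nu)=\sigma+o_P(1)$ for $f\in\{q,\tq\}$.
The motion reaches $z_*$ no later than $z_\nu$, and $|f-\sigma|/|f-\bar\sigma|$ is bounded and subharmonic.
This proves \eqref{goal} for $q$ and $\tq$.

Finally, $\im S^-$ is the mean of $\im\tq\ge0$ over $\tx_n$. Hence $\im S^-(z_*)\ge\im\sigma-o_P(1)$.
On the other hand, $\ee_B\im S^-(z_*)=\im S^-(z_0)=\im\sigma+o_P(1)$.
It follows that $\ee_B|\im S^-(z_*)-\im S^-(z_0)|=o_P(1)$.
Kolmogorov's weak type inequality for conjugate functions gives $S^-(z_*)-S^-(z_0)=o_P(1)$.
This is \eqref{goal} for $S^-$, and by \eqref{SM} for $S$.
\end{proof}

Let $\lambda_j^-$ and $u_j^-$ be the eigenvalues and eigenvectors of $nW^-$,
chosen as functions of this matrix. Put $a_j:=|x_n^*u_j|^2$ and $a_j^-:=|\tx_n^*u_j^-|^2$.
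Exchangeability and isotropy give
\begin{equation}\label{means}
\ee(a_j\mid W)=\lambda_j/n\,,\qquad\ee(a_j^-\mid W^-)=1\,.
\end{equation}

\begin{lemma}\label{UI}
We have
$$
\lim_{M\to\infty}\limsup_{n\to\infty}\ \frac1n\,\ee\sum_{j:\,\lambda_j/n\in\Lambda}a_j\one_{\{a_j>M\}}=0\,,
$$
and the same holds for $(\lambda_j^-,a_j^-)$.
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence $M=M_n\to\infty$ with $M\le n$.
The function $T$ is the Stieltjes transform of $\frac1n\sum_ja_j\delta_{\lambda_j/n}$.
This measure has mass at most $2$ with probability tending to one.
Split it as $\mu_1+\mu_2+\mu_3$, where $\mu_3$ is the part outside $\Lambda$
and $\mu_2$ consists of the terms in $\Lambda$ with $a_j>M$.
Consider the Poisson integrals at height $\eta_n:=M^{1/4}/n$.

That of $\mu_3$ tends to zero in the interior of $\Lambda$.
The measure $\mu_2$ has at most $2n/M$ atoms. Their neighborhoods of radius $\sqrt M/n$
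have total length at most $4/\sqrt M$, and the Poisson integral of $\mu_2$
has mass $O(M^{-1/4})$ outside them. So it tends to zero in measure.
By Proposition \ref{LL}, the Poisson integral of $\mu_1$ therefore converges on $\Lambda$,
in measure and probability, to $\frac1\pi\im\frac\sigma{1+\sigma}=\xi\gamma g(\xi)$.
Fatou's lemma gives $\liminf\ee\mu_1(\Lambda)\ge\int_\Lambda\xi\gamma g(\xi)\,d\xi$.
By \eqref{means} and the global law, this integral is the limit of $\ee(\mu_1+\mu_2)(\Lambda)$.
Hence $\ee\mu_2(\Lambda)\to0$.
For the second assertion, use $\tq$ and $\gamma g(\xi)$ in place of $T$ and $\xi\gamma g(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Part (a) is contained in Proposition \ref{LL}. For part (b), note that if $|J|\le\delta n$, then
$$
\lambda_j\sum_{i\in J}|\psi_j(i)|^2\le M\delta n+\sum_{i=1}^n|x_i^*u_j|^2\one_{\{|x_i^*u_j|^2>M\}}\,.
$$
The claim follows from exchangeability and Lemma \ref{UI}.
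\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let the energy $\xi\in\Lambda$ be random and independent of the sample.
Its density may depend on $n$, but is assumed to be bounded uniformly in $n$.
We will prove both limit assertions for every such random energy, along any subsequence.
This suffices. Indeed, let $H$ be a bounded continuous real functional.
Suppose that the set of energies at which $\ee H(\Pi_{n,\xi},\zeta_{n,\xi})$ exceeds its asserted limit
by $\eps$ had measure bounded below along a subsequence. Choosing $\xi$ uniformly in this set
would give a contradiction. The sets $\mathcal E_n$ are then obtained by a diagonal argument,
from a countable convergence determining family of functionals and an exhaustion of the bulk.

\smallskip
\emph{Step 1: Subsequential limits.}
For $f\in\{S,S^-,q,T\}$, put $f_n(w):=f(\xi+w/n)$. Since $K$ may diverge arbitrarily slowly
in Proposition \ref{LL}, we have
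$$
\lim_{y\to\infty}\limsup_{n\to\infty}\pp\big(|f_n(iy)-\sigma(\xi)|>\eps\big)=0
\qquad(f=S,S^-,q)\,.
$$
Nevanlinna functions satisfy $|\varphi(w)|\le C(w,w')|\varphi(w')|$,
and those which are bounded at a given point by a given constant form a compact set.
Hence $(\xi,S_n^-,q_n)$ converges in distribution along a subsequence.
For the rest of the proof we call the limit $(\xi,S^-,q)$, and we write $\sigma=\sigma(\xi)$.
Both $S^-(iy)$ and $q(iy)$ tend to $\sigma$ in probability as $y\to\infty$.
In particular, $1+q$ has no zeros in $\cc_+$. By \eqref{SM}, the pair $(S_n,T_n)$
converges jointly to $S:=S^--q'/(1+q)$ and $T:=q/(1+q)$.

The representing measures $\mu_f$ converge vaguely, and $\mu_S$ and $\mu_{S^-}$ are point configurations.
Each of the four limit functions has a finite limit in probability at $i\infty$, hence no linear term. Thus
\begin{equation}\label{rep}
f(w)-f(w')=\int\Big(\frac1{t-w}-\frac1{t-w'}\Big)\,\mu_f(dt)\,,
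\end{equation}
and $f$ is determined by $\xi$ and $\mu_f$.

\smallskip
\emph{Step 2: The last row may be taken Gaussian.}
Fix $L>0$, an integer $p$ and $\alpha\in\ff^p$.
Suppose that exactly $p$ indices $j_1<\dots<j_p$ satisfy $|\lambda_j^--n\xi|\le L$.
On this event, put $u:=\sum_l\alpha_lu^-_{j_l}$, and otherwise put $u:=0$.
Then $uu^*$ is bounded by $|\alpha|^2$ times the spectral projection of the window.
Since $\xi$ has a bounded density,
$\ee(uu^*\mid\text{sample})\le(C/n)\Id$.
So Proposition \ref{key} applies, and $(x_n-\tx_n)^*u=o_P(1)$.

By Lemma \ref{UI} for a slightly larger interval, the variables $|\tx_n^*u|^2$ are uniformly integrable.
Their conditional mean given $(\xi,W^-)$ is $|u|^2$.
Therefore $\theta=|u|^2+o_P(1)$ in \eqref{keyF}.
By the Cram\'er--Wold device, conditionally on $(\xi,W^-)$, the variables $x_n^*u_{j_l}^-$
are asymptotically independent standard Gaussians.
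Consequently, $\mu_q$ arises from $\mu_{S^-}$ by giving the points independent weights
distributed as $|\nn|^2$.

Now replace $x_n$ by a standard Gaussian vector $\omega$.
Then the weights have exactly this law, and $q_n(iy)-S_n^-(iy)$ has conditional mean zero and conditional variance
at most $2\im S_n^-(iy)/y$. By \eqref{rep}, the modified model has the same limit $(\xi,S^-,q)$,
and hence the same limit $(\xi,S,T)$.

\smallskip
\emph{Step 3: Integration by parts.}
In this step we use the modified model. Let $c_1:=\frac14\min_\Lambda\im\sigma$ and $y\ge y_0:=5/c_1$.
If $\im S_n(iy)>2c_1$, then $\im S_n^-(iy)>c_1$.
Conditionally on $(\xi,W^-)$ with the latter property, we have
$\im q_n(iy)=\sum_jp_j|\nn_j|^2$, where $0\le p_j\le1/y_0$ and $\sum_jp_j>c_1$.
By the concavity of the logarithm, the conditional mean of $(\im q_n(iy))^{-2}$ is
$$
\int_0^\infty t\prod_j(1+2tp_j/\beta)^{-\beta/2}\,dt
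\le\int_0^\infty t\,\big(1+2t/(\beta y_0)\big)^{-5\beta/2}\,dt<\infty\,.
$$
Since $|T_n|\le1+1/\im q_n$, it follows that
\begin{equation}\label{L2}
\ee\big[|T_n(iy)|^2\,\one_{\{\im S_n(iy)>2c_1\}}\big]\le C\qquad(y\ge y_0)\,.
\end{equation}
By Fatou's lemma, the same bound holds in the limit.
Let $\chi$ be smooth, compactly supported in $\{\im s>2c_1\}$ and equal to $1$ near $\sigma(\Lambda)$.
Put $\chi_y:=\chi(S(iy))$.

Consider test functions $F=\phi(\xi,S(w_1),\dots,S(w_k))$ with $k\ge1$,
where $\phi$ is smooth with compact support. Fix $z\notin\rr$. For a Nevanlinna function $\varphi$, put
$$
\mathcal D_\varphi F:=\sum_{l=1}^k\big(\partial_l\phi\cdot\varphi[w_l,w_l,z]
+\bar\partial_l\phi\cdot\varphi[\bar w_l,\bar w_l,z]\big)\,.
$$
Let $G(w):=(Z-n\xi-w)^{-1}$, so that $S_n=\tr G$ and $T_n=\omega^*G\omega$.
With holomorphic derivatives in the complex case, we have
\begin{align*}
\sum_a\partial_{\omega_a}(G(z)\omega)_a&=\big(S_n-S_nT_n-(\tfrac2\beta-1)T_n'\big)(z)\,,\\
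\sum_a(G(z)\omega)_a\,\partial_{\omega_a}S_n(w)&=-\tfrac2\beta\,T_n[w,w,z]\,.
\end{align*}
Apply Gaussian integration by parts to $\ee[\omega^*G(z)\omega\,F\chi_y]$, with $F\chi_y$ evaluated at $S_n$.
By \eqref{L2}, all terms are bounded in $L^2$, so we may pass to the limit. We obtain
\begin{equation}\label{ibp}
\ee\Big[\big(T-S+ST+(\tfrac2\beta-1)T'\big)(z)\,F\chi_y+\tfrac2\beta\,\mathcal D_T(F\chi_y)\Big]=0\,.
\end{equation}

\smallskip
\emph{Step 4: Exchangeability.}
We claim that
\begin{equation}\label{cond}
\ee\big(T(w)\mid\xi,S\big)=\gamma+\xi S(w)\,.
\end{equation}
The left side is well defined, because $T(w)$ is square integrable on the events
$\{\im S(iy)>2c_1\}$, whose probabilities tend to one.

Return to the original model, where $\mu_{T_n}=\sum_ja_j\delta_{\lambda_j-n\xi}$. Let $h\in C_c(\rr)$.
Let $H$ be a bounded continuous functional of $(\xi,S_n)$ which vanishes when $|S_n(i)|$ is large.
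When $H\ne0$, a bounded number of eigenvalues contribute to $\mu_{T_n}(h)$.
So $H\mu_{T_n}(h)$ is uniformly integrable, by Lemma \ref{UI} and the bound on the density of $\xi$.
Therefore \eqref{means} passes to the limit, and $\ee(\mu_T\mid\xi,S)=\xi\mu_S$.

By \eqref{rep}, the difference $\ee(T(w)\mid\xi,S)-\xi S(w)$ does not depend on $w$.
Finally, $\chi_y\,(T(iy)-\xi S(iy))$ is bounded in $L^2$.
As $y\to\infty$, it tends in probability to $\sigma/(1+\sigma)-\xi\sigma=\gamma$.
This proves \eqref{cond}.

\smallskip
\emph{Step 5: Identification of the limit.}
Insert \eqref{cond} into \eqref{ibp}, use the first identity in \eqref{sigma},
and absorb a factor $\xi$ into $\phi$. By \eqref{rep},
\begin{equation}\label{dd}
|S'(z)|\le\frac{|S(z)|}{|\im z|}\,,\qquad|S[w,w,z]|\le\frac{|S(w)|}{|\im w|\,|\im z|}\,.
\end{equation}
Hence $\mathcal D_S\chi_y=O(1/y)$. Letting $y\to\infty$, we arrive at
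$$
\ee\Big[\big((S-\sigma)(S-\bar\sigma)+(\tfrac2\beta-1)S'\big)(z)\,F+\tfrac2\beta\,\mathcal D_SF\Big]=0\,.
$$
Since $F$ may depend on $\xi$, this also holds conditionally on $\xi$. We fix $\xi$ and put
$s(w):=(S(w/\im\sigma)-\re\sigma)/\im\sigma$.
For smooth compactly supported test functions $F$ of $s$, we then have
\begin{equation}\label{loopF}
\ee\Big[\big(s^2+1+(\tfrac2\beta-1)s'\big)(z)\,F+\tfrac2\beta\,\mathcal D_sF\Big]=0\,.
\end{equation}

As in \cite{BMP}, this equation controls the moments. Put $Q:=s(z)^2+1$.
For an integer $p\ge1$ and $\eps>0$, let $\Psi:=|Q|^{2p-2}(1+\eps|Q|^2)^{-2p}$.
The choice $F=\bar Q\Psi$ is admissible, by \eqref{dd} and a cutoff.
Its gradient with respect to $s(z)$ is at most $C_p|s(z)|\Psi$. Thus
$$
\ee\,|Q|^2\Psi\le C_{p,z}\,\ee\big(|Q||s(z)|+|s(z)|^2\big)\Psi\,.
$$
Since $|s(z)|^2\le|Q|+1$, we get $\ee|Q|^2\Psi\le C'_{p,z}\ee|Q|^{2p-2}$.
Letting $\eps\to0$ and using induction, we see that all moments of $|s(z)|$ are finite.
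So \eqref{loopF} extends to products $F=\prod_ls(w_l)$, and Proposition \ref{loop} applies.
As $\im\sigma=\pi\gamma g(\xi)$, the limit of $\Pi_{n,\xi}$ is $\Sine_\beta$.

Moreover, $s$ is determined by its poles, through \eqref{rep} and the relation $s(iy)\to i$.
So its law depends only on $\beta$. By \eqref{sigma},
$$
\zeta_{n,\xi}'(\mu)/\zeta_{n,\xi}(\mu)=\big(\re\sigma-S_n(\hat\mu)\big)/(\gamma g(\xi))\,,\qquad\zeta_{n,\xi}(0)=1\,.
$$
In a Skorokhod representation, the first expression converges to $-\pi s(\pi\mu)$.
The convergence is locally uniform off the poles of the limit, also near the real axis,
because the representing measures are integer-valued.
Almost surely, $0$ is not a pole. Hence $\zeta_{n,\xi}$ converges locally uniformly off the poles,
and by the maximum principle in all of $\cc$. The limit is a fixed function of $s$, with the required zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
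Condition \eqref{lindeberg} implies (Q). Indeed, in real coordinates, the off-diagonal part
of the quadratic form has variance $O(n)$, and the diagonal part obeys the weak law of large numbers.
Also, (Q) passes from $x$ to $Px$. So in both parts, sufficiency follows from Theorem \ref{main}.

Conversely, suppose that $x$ is isotropic and has sine statistics at most energies.
The sine process obeys the law of large numbers. Thus, as $n\to\infty$ and then $L\to\infty$,
the function $\xi\mapsto L^{-1}\#\{j:\lambda_j-n\xi\in[0,L]\}$ tends to $\gamma g(\xi)$ in measure and probability.
Integrating over $\xi$, we see that every bulk interval carries at least its Mar\v{c}enko--Pastur mass,
up to $o_P(1)$. Since $g$ has total mass one, the global law holds.

We continue as in \textsc{Yaskov} \cite{Y2}. For $t>0$, let $s>0$ be the limit of $\ee S(-t)$,
so that $\gamma-ts=s/(1+s)$. For $q=q(-t)$, we have $\ee q\to s$ and
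$\ee\frac q{1+q}=\frac mn-t\,\ee S(-t)\to\frac s{1+s}$.
Strict concavity forces $q\to s$ in probability.
Now $|x_n|^2/n\ge tq$, and $ts\to\gamma$ as $t\to\infty$.
Since $\ee|x|^2=m$, it follows that $|x|^2/m\to1$ in $L^1$.

In part (a), this implies \eqref{lindeberg}, by the classical criterion
for the relative stability of sums of non-negative independent variables \cite[\S28]{GK}.
In part (b), apply the same reasoning to $Px$. This gives $\ee|x^TAx-\tr A|=o(n)$
uniformly over all orthogonal projections $A$, the case of rank $o(n)$ being trivial.
Every symmetric matrix with $0\le A\le\Id$ is a convex combination of such projections, so (Q) follows.
\end{proof}

\section{Some results on approximate eigenvectors}

It remains to prove Proposition \ref{key}. Until its proof at the end of the section,
$x$ is isotropic and satisfies (Q). Then $|x|^2/m\to1$ in $L^1$,
so (Q) holds in $L^1$, uniformly in $A$.

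The first lemma says that a subexponential set of vectors detects all non-Gaussian marginals of $x$.
Its proof combines a bound on the Hessian of the characteristic function, in the spirit of
\textsc{Bobkov}, \textsc{Chistyakov} and \textsc{G\"otze} \cite{BCG},
with the Gaussian shift used for the dual Sudakov inequality \cite[Section 3.3]{LT}.
Let $d_2$ denote the quadratic Wasserstein distance.

\begin{lemma}\label{directions}
For every $\eps>0$, there are $\kappa>0$ and finite sets $\mathcal B_n$ of unit vectors in $\ff^m$,
with $|\mathcal B_n|\le e^{o(n)}$, such that
$$
|u|\le1\,,\quad\max_{b\in\mathcal B_n}|b^*u|\le\kappa
\qquad\Longrightarrow\qquad d_2(x^*u,|u|\nn)\le\eps\,.
$$
\end{lemma}

\begin{proof}
Let $d:=\beta m$, and regard $Y:=\sqrt\beta\,x$ as a vector in $\rr^d$. For $v\in\rr^d$, put
$$
\phi(v):=\ee\,e^{iv\cdot Y},\qquad b(v):=\ee\,(Y-iv)e^{iv\cdot Y}\in\cc^d.
$$
Isotropy gives $|\ee Yf(Y)|\le(\ee|f(Y)|^2)^{1/2}$. In particular, $|b(v)|\le1+|v|$.
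The derivative of $t\mapsto e^{t^2|v|^2/2}\phi(tv)$ is $ie^{t^2|v|^2/2}\,v\cdot b(tv)$. Hence
\begin{equation}\label{stein}
|\phi(v)-e^{-|v|^2/2}|\le\sup_{0\le t\le1}|v\cdot b(tv)|\,.
\end{equation}

We claim that for fixed $R,\kappa>0$, the set $\{b(v):|v|\le R\}$ has a $\kappa$-net
of cardinality $e^{o(n)}$. The Jacobian of $b$ is
$$
i\,\ee\big[(YY^T-\Id)e^{iv\cdot Y}\big]+v\,\ee\big[Y^Te^{iv\cdot Y}\big]\,.
$$
The first matrix has operator norm at most $2$. Its trace norm is at most
$\sup_{\|A\|\le1}\ee|Y^TAY-\tr A|=o(n)$.
So the squared Hilbert--Schmidt norm of the Jacobian is at most $o(n)+2|v|^2$, uniformly in $v$.

Fix $\tau>0$, and let $\omega$ be a centered Gaussian vector with covariance $(\tau/d)\Id$.
By the Gaussian Poincar\'e inequality, $\ee|b(v+\omega)-\ee b(v+\omega)|^2\to0$, uniformly for $|v|\le R$.
Also, since $|Y|^2/d\to1$ in probability,
$$
\ee\,b(v+\omega)=\ee\Big[\big((1+\tfrac\tau d)Y-iv\big)\,e^{iv\cdot Y-\tau|Y|^2/(2d)}\Big]
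=e^{-\tau/2}b(v)+o(1)
$$
in Euclidean norm, with the same uniformity.
Thus, for large $n$, the set $O_v:=\{w:|e^{\tau/2}b(w)-b(v)|<\kappa/2\}$
contains $v+\omega$ with probability at least $\frac12$.
A change of measure and the Cauchy--Schwarz inequality give
$\pp(\omega\in O_v)\ge\frac14e^{-dR^2/\tau}$.
The sets $O_v$ which belong to $\kappa$-separated values $b(v)$ are disjoint.
So there are at most $4e^{dR^2/\tau}$ such values. As $\tau$ is arbitrary, the claim follows.

Let $\mathcal B_n$ consist of the non-zero real and imaginary parts of the net points,
normalized and regarded as vectors in $\ff^m$. Let $u$ be as in the lemma.
For $v=\alpha u$ with $\alpha\in\ff$ and $|\alpha|\le R$,
the right side of \eqref{stein} is at most $R(3+2R)\kappa$.
Choose first $R$ large and then $\kappa$ small. Then the characteristic functions of $x^*u$ and $|u|\nn$
are as close as we wish, on as large a ball as we wish.
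Both variables have second moment $|u|^2\le1$.
Weak convergence together with convergence of second moments implies convergence in $d_2$,
so the lemma follows.
\end{proof}

The next statement is uniform in the vector $u$, which may therefore depend on the sample in any way.
The test vectors in its proof are transported along a characteristic of \eqref{MP}.
For the use of characteristics in local laws, see for instance \cite{SW}.

\begin{proposition}\label{wave}
Let $\lambda\in(\xi_*,\xi^*)$, $R\ge1$ and $\eps>0$. There is $\delta>0$ such that,
with probability tending to one, the following holds. For all $I_0\subset\{1,\dots,n\}$ and $u\in\ff^m$ with
$$
|I_0|\le\delta n\,,\quad\|W_{I_0^c}\|\le R\,,\quad|u|\le1\,,\quad|(W_{I_0^c}-\lambda)u|\le\delta\,,
$$
there are $\theta\in[0,|u|^2]$ and a set $I$ with $|I|\le\eps n$ such that
$$
d_0(x^*u,\sqrt\theta\,\nn)\le\eps\,,\qquad u^*W_{I^c}u\le\lambda\theta+\eps\,.
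$$
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$, to be chosen small at the end.
The constants $C$ and the $O$-terms may depend on $\gamma,\lambda,R$,
and the constants $C_\eta$ also on $\eta$. Put
$$
z:=\lambda+i\eta\,,\quad\sigma:=\sigma(z)\,,\quad c:=\frac1{1+\sigma}\,,\quad
z_j:=z-c\Big(1-\frac jn\Big)\,,\quad y_j:=\im z_j\,.
$$
Then $|c|\le C$, $-\im c=|c|^2\im\sigma\ge1/C$ and $\eta\le y_j\le C$.
Let $N_\eta:=((y_0+1)/\eta)^{1/2}\le C\eta^{-1/2}$.
For every $t\in[0,1]$, the number $\sigma$ solves \eqref{MP} at the point $z-c(1-t)$.
Using finitely many values of $t$, and the rank-one bound in \eqref{SM} in between, we get
\begin{equation}\label{glob}
\max_{1\le j\le n}\big|\tfrac1n\tr(W_{\{i<j\}}-z_j)^{-1}-\sigma\big|=o_P(1)\,.
\end{equation}

\smallskip
\emph{Step 1: Test vectors.}
Fix $M\ge M_1$, where $M_1$ is large depending on $\eta$. Let $n$ be large depending on $M$.
Let $I$ be a deterministic set with $|I|\le M^{-2}n$, and condition on $(x_i)_{i\in I}$.
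Let $h,k\in\ff^m$ be determined by these rows, with $|h|\le1$ and $|k|\le R$. Put
$$
k':=\ee_x\big[xx^*h\,\one_{\{|x^*h|>M\}}\big]\,,\qquad\text{so that }|k'|\le1\,.
$$
We expose the rows in their natural order and discard those which are atypical.
Start with $A_0:=0$ and $v_0:=h$. At step $j$, put $G_j:=(A_{j-1}-z_j)^{-1}$.
If $j\in I$, let $\chi_j:=0$. Otherwise, let $\chi_j$ be the indicator function of the set
of all $x$ such that
\begin{align}
|x^*h|&\le M\,,\label{acc1}\\
|x^*w|&\le M^{3/2}|w|\quad\text{for }w\in\{v_{j-1},\,G_j^*v_{j-1},\,G_j^*k,\,G_j^*k'\}\,,\label{acc2}\\
|x^*Ax-\tr A|&\le\eps_nn\|A\|\quad\text{for }A\in\{\Id,\,G_j,\,G_j^*G_j\}\,.\label{acc3}
\end{align}
Condition \eqref{acc1} fails with probability at most $M^{-2}$.
The other conditions fail with total probability at most $5M^{-3}$.
With $V_j:=\ee_x[\chi_j(x)xx^*]\le\Id$, define
$$
A_j:=A_{j-1}+\tfrac1n\chi_j(x_j)\,x_jx_j^*\,,\qquad
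v_j:=v_{j-1}-\tfrac cn\,G_j\big(\chi_j(x_j)\,x_jx_j^*-V_j\big)v_{j-1}\,.
$$
Thus $(v_j)$ is a martingale. Since $z_j-z_{j-1}=c/n$ and $1-c=c\sigma$, substitution gives
\begin{equation}\label{flow}
(A_j-z_j)v_j-(A_{j-1}-z_{j-1})v_{j-1}=-\tfrac cn(\Id-V_j)v_{j-1}+\tfrac1n\,e_jx_j\,,
\end{equation}
where
$$
e_j:=c\,\chi_j(x_j)\Big(\big(\sigma-\tfrac1nx_j^*G_jx_j\big)\,x_j^*v_{j-1}+\tfrac1nx_j^*G_jV_jv_{j-1}\Big)\,.
$$

Call step $j$ \emph{regular} if $|v_{j-1}|\le N_\eta$ and $|\frac1n\tr G_j-\sigma|\le5/(\eta M^2)$.
This is known before $x_j$ is exposed. Consider the four sequences
\begin{equation}\label{four}
k^*v_j\,,\qquad k'^*v_j\,,\qquad y_j|v_j|^2\,,\qquad\tfrac1n\#\{i\le j:\ i\notin I,\ \chi_i(x_i)=0\}\,.
\end{equation}
By \eqref{acc2} and \eqref{acc3}, their increments at a regular step are at most $C_\eta M^3/n$.
The first two increments have conditional mean zero, and the last has conditional mean at most $2M^{-2}/n$.
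For the third sequence, \eqref{acc3} and isotropy bound the conditional mean of $|v_j|^2$ by
$$
|v_{j-1}|^2\Big(1+\frac{|c|^2}n\Big(\frac1n\tr G_j^*G_j+\frac{\eps_n}{\eta^2}\Big)\Big)\,.
$$
Here $y_j\tr G_j^*G_j=\im\tr G_j$, while $y_{j-1}-y_j=|c|^2\im\sigma/n$. So the main terms cancel,
and at a regular step the third increment has conditional mean at most $C_\eta M^{-2}/n$.

Stop the sequences \eqref{four} before the first step which is not regular.
By the maximal form of Azuma's inequality, there is $a(M)>0$ with the following property.
Outside an event of conditional probability at most $e^{-a(M)n}$,
the martingale parts of the stopped sequences stay within $M^{-2}$ of their initial values.

Assume this, and assume that the left side of \eqref{glob} is at most $1/(\eta M^2)$.
Then step $1$ is regular. If the steps up to $j$ are regular, then
$\eta|v_j|^2\le y_0+C_\eta M^{-2}\le y_0+1$.
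Moreover, at most $4M^{-2}n$ rows are missing from $A_j$, and each of them changes
the trace of the resolvent by at most $1/\eta$. So step $j+1$ is regular as well.
Hence, with $J:=\{i\notin I:\chi_i(x_i)=0\}$, we have for all $j$
\begin{equation}\label{test}
\begin{gathered}
|J|\le3M^{-2}n\,,\qquad|v_j|\le N_\eta\,,\qquad|e_j|\le C_\eta M^{-1/2}\,,\\
|k^*(v_j-h)|\le M^{-2}\,,\qquad|k'^*(v_j-h)|\le M^{-2}\,.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: A union bound.}
For each $I$, fix an $\eta$-net in the ball of radius $R$ of the span of $(x_i)_{i\in I}$.
We choose it as a measurable function of these rows, with at most $(1+2R/\eta)^{2|I|}$ points.
Choose $\delta(M)\in(0,M^{-2}]$ so small that, for large $n$, there are at most $e^{a(M)n/2}$ pairs $(I,k)$
with $|I|\le\delta(M)n$ and $k$ in the net.

Take $\kappa$ and $\mathcal B_n$ from Lemma \ref{directions}, with $\eta$ in place of $\eps$.
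For each subspace spanned by $k$ and at most $\kappa^{-2}$ elements of $\mathcal B_n$,
fix an $\eta$-net of bounded cardinality in its unit ball.
Given $(I,k)$, these nets contain $e^{o(n)}$ vectors $h$ in total.

Let $p:=\lceil R/\eta^2\rceil$. Choose $M_1<M_2<\dots<M_{p+1}$ such that $4M_{l+1}^{-2}\le\delta(M_l)/2$,
and put $\delta:=\eta\wedge\min_{l\le p}\delta(M_l)/2$.
By Step~1 and a union bound, with probability tending to one, \eqref{test} holds simultaneously
for all $M\in\{M_1,\dots,M_p\}$ and all the corresponding triples $(I,k,h)$.
Note that \eqref{glob} does not depend on the triple. The rest of the proof is deterministic.

\smallskip
\emph{Step 3: Decomposition of $u$.}
Let $I_0$ and $u$ be as in the statement. Let $J_l$ consist of the $\lfloor4M_l^{-2}n\rfloor$
indices $i\notin I_0$ with the largest values of $|x_i^*u|$.
These sets decrease, and $u^*W_{J_1}u\le R$.
So there is $l\le p$ with $u^*W_{J_l\setminus J_{l+1}}u\le\eta^2$.
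Put $M:=M_l$ and $I:=I_0\cup J_{l+1}$. Then $|I|\le\delta(M)n$.
Every $J\subset I^c$ with $|J|\le3M^{-2}n$ has at most $|J_l\setminus J_{l+1}|$ elements. Therefore
\begin{equation}\label{small}
u^*W_Ju\le\eta^2\qquad\text{and}\qquad|W_Ju|\le\sqrt R\,\eta\,.
\end{equation}
Choose $k$ in the net with $|k-W_{I\setminus I_0}u|\le\eta$.

Starting from $\ff k$, enlarge a subspace as follows. As long as the component of $u$
orthogonal to it has an inner product of modulus greater than $\kappa$ with some $b\in\mathcal B_n$, adjoin $b$.
Each step increases the squared norm of the projection of $u$ by at least $\kappa^2$,
so there are at most $\kappa^{-2}$ steps.
Let $h_0$ be the final projection, and put $u_0:=u-h_0$ and $\theta:=|u_0|^2$. Then
\begin{equation}\label{gauss}
k^*u_0=0\,,\qquad d_2(x^*u_0,\sqrt\theta\,\nn)\le\eta\,.
\end{equation}
Choose $h$ in the net with $|h-h_0|\le\eta$, and consider the test vectors for $(I,k,h)$.

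\smallskip
\emph{Step 4: Pairing $u$ with the test vectors.}
For $j\notin I$, we have
$$
u^*(\Id-V_j)v_{j-1}=\ee_x\big[(1-\chi_j(x))\,(u^*x)(x^*v_{j-1})\big]\,.
$$
Insert $u=u_0+(h_0-h)+h$, and use the Cauchy--Schwarz inequality.
By \eqref{gauss} and $\ee_x(1-\chi_j)\le2M^{-2}$, the vector $u_0$ contributes at most $(\eta+CM^{-1/2})N_\eta$.
The vector $h_0-h$ contributes at most $\eta N_\eta$.
For $h$, the set $\{|x^*h|>M\}$ contributes exactly $k'^*v_{j-1}$,
and its complement contributes at most $M(5M^{-3})^{1/2}N_\eta$.
For $M_1$ large enough, it follows from \eqref{test} that
$$
u^*(\Id-V_j)v_{j-1}=k'^*h+O(\sqrt\eta)\qquad(j\notin I)\,.
$$
For the at most $M^{-2}n$ indices $j\in I$, the left side is bounded by $N_\eta$. Also,
$\frac1n\sum_j|e_j||u^*x_j|\le C_\eta M^{-1/2}(u^*W_{I^c}u)^{1/2}$.
Summing \eqref{flow} over $j$, we obtain
$$
u^*(A_n-z)v_n=-(z-c)\,u^*h-c\,k'^*h+O(\sqrt\eta)\,.
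$$
On the other hand, $A_n=W_{I_0^c}-W_{I\setminus I_0}-W_J$.
By \eqref{small}, $(A_n-\lambda)u=-k+O(\eta)$. So by \eqref{test},
$$
u^*(A_n-z)v_n=-k^*v_n+O(\eta N_\eta)=-k^*h+O(\sqrt\eta)\,.
$$
Furthermore, $u^*h=|h|^2+O(\eta)$, and $k^*h=k^*u+O(\eta)=u^*W_{I\setminus I_0}u+O(\eta)$.
Comparing the two expressions for $u^*(A_n-z)v_n$, we find that
\begin{equation}\label{flux}
\lambda|h|^2-u^*W_{I\setminus I_0}u=c\;\ee_x\big[|x^*h|^2\one_{\{|x^*h|\le M\}}\big]+O(\sqrt\eta)\,.
\end{equation}
The left side is real, whereas $|\im c|\ge1/C$. So the expectation in \eqref{flux} is $O(\sqrt\eta)$,
and hence so is the left side.

The first fact gives $\ee_x(|x^*h_0|\wedge1)=O(\eta^{1/4})$.
By \eqref{gauss}, it follows that $d_0(x^*u,\sqrt\theta\,\nn)=O(\eta^{1/4})$. The second fact gives
$$
u^*W_{I^c}u=u^*W_{I_0^c}u-u^*W_{I\setminus I_0}u
=\lambda|u|^2-\lambda|h_0|^2+O(\sqrt\eta)=\lambda\theta+O(\sqrt\eta)\,.
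$$
Finally, $|I|\le M_1^{-2}n\le\eta n$. It remains to choose $\eta$ small enough.
\end{proof}

The norm of $W$ may be unbounded, but it becomes tight after deleting few rows.
We prove this by a variant of the barrier method of \textsc{Batson}, \textsc{Spielman}
and \textsc{Srivastava} \cite{BSS}; see also \cite{SV}.

\begin{lemma}\label{trim}
For every $t\ge4$, there are random sets $I_0$ with $\ee|I_0|=o(n)$ and
$\pp(\|W_{I_0^c}\|\le t+3)\ge1-16/t^2$.
\end{lemma}

\begin{proof}
Let $t_j:=t+3j/n$ and $B_0:=0$. Given $B_{j-1}<t_{j-1}$, put $H_j:=(t_j-B_{j-1})^{-1}$.
If $x_j^*H_jx_j\le n/2$, put $B_j:=B_{j-1}+x_jx_j^*/n$. Otherwise discard $x_j$ and put $B_j:=B_{j-1}$.
In both cases $B_j<t_j$. The Sherman--Morrison formula and the inequality
$(x^*H^2x)^2\le(x^*Hx)(x^*H^3x)$ give
$$
\tr(t_j-B_j)^{-2}\le\tr H_j^2+\tfrac6n\,x_j^*H_j^3x_j\,.
$$
By convexity, $\tr H_j^2+\frac6n\tr H_j^3\le\tr(t_{j-1}-B_{j-1})^{-2}$.
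Hence $\Phi_j:=\frac1n\tr(t_j-B_j)^{-2}$ is a positive supermartingale with $\Phi_0\le t^{-2}$.
With probability at least $1-16/t^2$, it never exceeds $1/16$.

If $\Phi_{j-1}\le1/16$, then $\tr H_j\le n/4$. Split $H_j$ spectrally at a level $L$.
The upper part has trace at most $n/(16L)$.
Apply Markov's inequality to this part and \eqref{Qunif} to the lower part.
This shows that $x_j$ is discarded with conditional probability at most $C/L+o(1)$, for every $L$.
So we may let $I_0$ be the set of discarded indices $j$ with $\Phi_{j-1}\le1/16$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Now $x$ is again an arbitrary vector satisfying (Q).
We apply the preceding results to the isotropic vectors $\tx_i$,
and write $\widetilde W_J:=\frac1n\sum_{i\in J}\tx_i\tx_i^*$.
For each integer $t\ge4$, take $I_0$ from Lemma \ref{trim}, and put
\begin{gather*}
E:=(\widetilde W_{I_0^c}+1)^{-1}-(W+1)^{-1},\qquad
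E_-:=(\widetilde W_{I_0^c}+1)^{-1}-(W^-+1)^{-1},\\
\Delta_t:=E^2+E_-^2+\frac1n\sum_{i=1}^n(x_i'-\tx_i)(x_i'-\tx_i)^*.
\end{gather*}
By \eqref{proxy}, the positive semidefinite matrix $\frac1n\sum_{i\notin I_0}x_i'x_i'^*$
differs from $W$ and from $W^-$ by matrices of rank $o_P(n)$.
It differs from $\widetilde W_{I_0^c}$ by a matrix of trace norm $o_P(n)$.
So $E$ and $E_-$ have trace norm $o_P(n)$, and their operator norms are at most $1$.
Therefore $\tr\Delta_t=o_P(n)$. Choose $\eta_n^*\to0$ so slowly that
$\tr\Delta_t/(n\eta_n^*)=o_P(1)$ for every $t$.

Let $u$ and $\lambda$ satisfy the hypotheses. Since $\Delta_t$ is determined by the sample,
$\ee(u^*\Delta_tu\mid\text{sample})\le\tr\Delta_t/(n\eta_n^*)$. Hence $u^*\Delta_tu=o_P(1)$.
This has two consequences. First,
\begin{equation}\label{rows}
\frac1n\sum_{i=1}^n\big(|(x_i-\tx_i)^*u|\wedge1\big)=o_P(1)\,.
\end{equation}
Second, $|((\widetilde W_{I_0^c}+1)^{-1}-(\lambda+1)^{-1})u|=o_P(1)$.
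On the event $\|\widetilde W_{I_0^c}\|\le t+3$, this yields $|(\widetilde W_{I_0^c}-\lambda)u|=o_P(1)$.

Proposition \ref{wave} extends by scaling to vectors of bounded norm.
It holds uniformly for $\lambda\in\Lambda$, because $\Lambda$ can be covered
by finitely many intervals of radius $(\delta\wedge\eps)/2$, with $\delta$ taken at the center.
Let $\theta$ be the smallest minimizer of $d_0(\tx^*u,\sqrt\theta\,\nn)$ on $[0,|u|^2]$.
Applying Proposition \ref{wave} with arbitrary $\eps$, and letting $t\to\infty$,
we obtain the first relation in \eqref{keyF}.

The minimizer is close to the number provided by Proposition \ref{wave}, because
the map from $\theta$ to the law of $\sqrt\theta\,\nn$ is a homeomorphism on compact sets. Finally,
$$
\frac1n\sum_{i=1}^n\big(|\tx_i^*u|^2\wedge M\big)\le u^*\widetilde W_{I^c}u+M|I|/n\,.
$$
The function $s\mapsto|s|^2\wedge M$ is bounded and Lipschitz, so \eqref{rows} allows us
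to replace $\tx_i$ by $x_i$. This gives the second relation in \eqref{keyF}.
\end{proof}

\end{document}
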